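\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\gra}{gra}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inexact Halpern Iteration through Running Means:\\ A Short Proof for Cohypomonotone Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alacaoglu, Kim and Wright proved that an inexact Halpern iteration solves constrained, $L$-smooth, $\rho$-cohypomonotone min-max problems with $\widetilde O(\varepsilon^{-1})$ first-order oracle calls whenever $\rho<\frac1L$. We give a short proof of their theorem, for the same algorithm and parameters, and lower its constant from $16$ to $4.01$. The idea is to read the sequences produced by the method as running means. The terms being averaged obey the recursion of the proximal point method, and the update formula for a sample covariance supplies the one inequality needed to analyze that recursion. The rate, errors included, then follows by expanding a square. We also give a short proof of the companion theorem under the weak Minty condition.
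\end{abstract}

\section{Introduction}
This note concerns first-order methods for
\begin{equation}\label{eq:minmax}
\min_{u\in U}\max_{v\in V} f(u,v),
\end{equation}
with $U,V$ closed and convex and $\nabla f$ Lipschitz. No convexity or concavity is asked of $f$. If $F=(\nabla_uf,-\nabla_vf)$ and $G$ is the normal cone operator of $U\times V$, the stationary points of \eqref{eq:minmax} are the solutions $x^\star\in\mathbb R^d$ of
\begin{equation}\label{eq:inc}
0\in F(x^\star)+G(x^\star).
\end{equation}
We study \eqref{eq:inc} for any $L$-Lipschitz $F$ and any maximally monotone $G$. The failure of monotonicity is measured by a number $\rho\ge0$: the sum $F+G$ is \emph{$\rho$-cohypomonotone} if
\begin{equation}\label{eq:cohypo}
\ip{z-z'}{v-v'}+\rho\|v-v'\|^2\ge0\qquad\text{for all }(z,v),(z',v')\in\gra(F+G).
\end{equation}
Keeping only the instances with $(z',v')=(x^\star,0)$ gives the \emph{weak Minty variational inequality} (weak MVI) condition of \citet{DDJ21}.

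Under \eqref{eq:cohypo}, anchored extragradient methods reach a residual of $\varepsilon$ with $O(\varepsilon^{-1})$ oracle calls when $\rho<\frac1{2L}$ \citep{LK21,COZ24}. The main theorem of \citet[Theorem~2.1]{AKW24} covers all $\rho<\frac1L$ at the price of a logarithm. Their method is the iteration of \citet{Hal67} applied to a relaxed resolvent of $F+G$, which an inner loop evaluates approximately.

\textbf{Motivation.} That theorem now serves as a building block, for instance in higher-order methods \citep[Lemma~4.1]{CZW26}, so a proof that can be checked at a glance is useful. The original argument starts from the theory of conically nonexpansive resolvents \citep{BMW21}. It bounds the iterates by induction and derives a potential inequality with both linear and quadratic error terms. A second induction, with its own base case and two numerical series, then yields the rate. The closest alternative we know is the independent analysis of \citet{LTZ24}, which treats absolute errors and has larger constants; see Table~\ref{tab}.

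\textbf{First-order oracles.} Costs are counted as in \citet{AKW24}: one call buys a value of $F$ together with a resolvent of a positive multiple of $G$.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
\hline
Reference & Errors & Bound on $(k+1)\|x_k-Tx_k\|$\\
\hline
\citet{Lie21} & none & $2D$\\
\citet{LTZ24} & arbitrary & $7D+10\sqrt{E_k}$\\
Lemma~\ref{lem:outer} & arbitrary & $D+\sqrt{D^2+E_k}$\\
\hline
\citet{AKW24} & relative, $\delta_i^{-1}=98\sqrt{i+2}\log(i+2)$ & $4D$\\
Inequality \eqref{eq:rel} & relative, $S=\sum_i\delta_i^2<1$ & $2D/(1-S)$\\
\hline
\end{tabular}
\caption{\small Bounds for the iteration \eqref{eq:halpern} with $T$ firmly nonexpansive. Here $D=\|x_0-x^\star\|$ and $E_k=\sum_{i<k}(i+1)^2\|e_i\|^2$. Relative errors are those with $\|e_i\|\le\delta_i\|x_i-Tx_i\|$.}
\label{tab}
\end{table}

\textbf{Contributions.} In Section~\ref{sec:halpern}, a change of variables reduces the analysis of inexact Halpern iteration to the basic distance estimate for the proximal point method. There is no potential function to guess, no bound on the iterates and no induction on the rate, and the errors enter only through their squares. We obtain the full theorem of \citet{AKW24} with a smaller constant. Section~\ref{sec:km} does the same for their deterministic weak MVI theorem. Appendix~\ref{app:related} says which ingredients come from earlier work.

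\subsection{Preliminaries}
\textbf{Notation.} Norms are Euclidean and logarithms are natural. An operator $A$ has graph $\gra A$ and resolvent $J_A=(\id+A)^{-1}$. Besides Banach's contraction principle, we use one result without proof: if $A$ is maximally monotone and $\lambda>0$, then $J_{\lambda A}$ is a single-valued $1$-Lipschitz map defined on all of $\mathbb R^d$ \citep{Min62}.

\textbf{Running means.} Given vectors $a_0,a_1,\dots$, put $a_{-1}=0$ and
\[
\hat a_i=(i+1)a_i-i\,a_{i-1},
\]
so that $a_k$ is the mean of $\hat a_0,\dots,\hat a_k$. Any two sequences satisfy
\[
\ip{\hat a_i}{\hat b_i}=(i+1)\ip{a_i}{b_i}-i\ip{a_{i-1}}{b_{i-1}}+i(i+1)\ip{a_i-a_{i-1}}{b_i-b_{i-1}}.
\]
Indeed, on each side $\ip{a_i}{b_i}$ has coefficient $(i+1)^2$, $\ip{a_{i-1}}{b_{i-1}}$ has coefficient $i^2$, and both mixed products have coefficient $-i(i+1)$. Summing gives
\begin{equation}\label{eq:welford}
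\sum_{i=0}^k\ip{\hat a_i}{\hat b_i}=(k+1)\ip{a_k}{b_k}+\sum_{i=1}^k i(i+1)\ip{a_i-a_{i-1}}{b_i-b_{i-1}}.
\end{equation}
This is the formula of \citet{Wel62} for computing a sample covariance in one pass.

\begin{assumption}\label{as:1}
$F\colon\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz, $G\colon\mathbb R^d\rightrightarrows\mathbb R^d$ is maximally monotone, and $x^\star$ solves \eqref{eq:inc}.
\end{assumption}
\begin{assumption}\label{as:2}
Inequality \eqref{eq:cohypo} holds.
\end{assumption}
\begin{assumption}\label{as:3}
Inequality \eqref{eq:cohypo} holds whenever $(z',v')=(x^\star,0)$.
\end{assumption}
Assumption~\ref{as:2} is used in Section~\ref{sec:halpern} and Assumption~\ref{as:3} in Section~\ref{sec:km}. \citet{AKW24} also include maximality of $F+G$ in Assumption~\ref{as:2}; we never invoke it.

\section{Halpern Iteration under Cohypomonotonicity}\label{sec:halpern}
From now on $\rho<\eta<\frac1L$, and we abbreviate
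\[
J=J_{\eta(F+G)},\qquad \alpha=1-\frac\rho\eta,\qquad Q=\alpha(\id-J),\qquad T=\id-Q,\qquad \kappa=\frac{1-\eta L}{1+\eta L}\in(0,1].
\]
Algorithms~\ref{alg:halpern} and~\ref{alg:fbf} are those of \citet{AKW24}, with every parameter unchanged.

\begin{algorithm}[h]
\caption{Inexact Halpern iteration}\label{alg:halpern}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\mathbb R^d$ and $K\ge1$
\FOR{$k=0,\dots,K-1$}
\STATE $\delta_k=\big(98\sqrt{k+2}\log(k+2)\big)^{-1}$ and $N_k=\big\lceil\frac4\kappa\log\frac1{\delta_k}\big\rceil$
\STATE $\widetilde J_k=\texttt{FBF}(x_k,N_k)$
\STATE $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}\big((1-\alpha)x_k+\alpha\widetilde J_k\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\texttt{FBF}(x,N)$, the forward-backward-forward method of \citet{Tse00}}\label{alg:fbf}
\begin{algorithmic}
\STATE \textbf{Set:} $z_0=x$, $\tau=\frac1{2(1+\eta L)}$ and $B(z)=z+\eta F(z)-x$
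\FOR{$t=0,\dots,N-1$}
\STATE $z_{t+1/2}=J_{\tau\eta G}(z_t-\tau B(z_t))$
\STATE $z_{t+1}=z_{t+1/2}+\tau B(z_t)-\tau B(z_{t+1/2})$
\ENDFOR
\STATE \textbf{Output:} $z_N$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Structure and Proof Ideas}\label{sec:ideas}
With $e_k=\alpha(\widetilde J_k-Jx_k)$, the outer update reads
\begin{equation}\label{eq:halpern}
(k+2)x_{k+1}=x_0+(k+1)(Tx_k+e_k).
\end{equation}
We split $x_k-x^\star=y_k+g_k$, where
\[
y_k=Tx_k-x^\star,\qquad g_k=Qx_k.
\]
The task is to bound $(k+1)\|g_k\|$. To see the mechanism, suppose first that all $e_k$ vanish.
\begin{enumerate}
\item[(I)] In the hatted variables, \eqref{eq:halpern} says that $\hat y_k=x_0-x^\star-(k+1)g_k$. So it is enough to bound $\hat y_k$.
\item[(II)] Taking differences gives $\hat y_{k-1}=\hat y_k+\hat g_k$, where $\hat y_{-1}$ stands for $x_0-x^\star$. This has the form of a proximal point step. The anchor and the varying weights have disappeared.
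\item[(III)] As in the usual analysis of that method \citep{Roc76}, we expand $\|\hat y_{k-1}\|^2=\|\hat y_k\|^2+2\ip{\hat y_k}{\hat g_k}+\|\hat g_k\|^2$. The pairs $(\hat y_k,\hat g_k)$ need not lie on the graph of a monotone operator. However, only the \emph{sum} of the inner products matters, and \eqref{eq:welford} shows that it is nonnegative.
\end{enumerate}
The term $\|\hat g_k\|^2$ is left over, and it will absorb the errors.

\subsection{Analysis}
The following is Theorem~2.1 of \citet{AKW24}, with $4.01$ in place of $16$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, with $\rho<\eta<\frac1L$, the iterates of Algorithm~\ref{alg:halpern} obey
\[
\frac1{\eta^2}\|x_k-J_{\eta(F+G)}(x_k)\|^2\le\frac{4.01\,\|x_0-x^\star\|^2}{(\eta-\rho)^2(k+1)^2},\qquad k=0,\dots,K.
\]
Iteration $k$ costs at most $2N_k$ oracle calls.
\end{theorem}

Since $N_k$ is nondecreasing, $K$ iterations cost at most $2KN_K$ calls. This gives the complexity bound.

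\begin{corollary}
In the same setting, $\eta^{-1}\|x_K-Jx_K\|\le\varepsilon$ for $K=\big\lceil\frac{2.01\|x_0-x^\star\|}{(\eta-\rho)\varepsilon}\big\rceil$, and the total number of oracle calls is
\[
\widetilde O\left(\frac{(1+\eta L)\|x_0-x^\star\|}{(1-\eta L)(\eta-\rho)\,\varepsilon}\right).
\]
\end{corollary}

\textbf{Plan of the proof.} Lemma~\ref{lem:outer} carries out (I)--(III) with errors. Fact~\ref{fact} and Lemma~\ref{lem:inner} are known properties of the resolvent and of FBF, and each is proved in a few lines in Appendix~\ref{app:halpern}. Section~\ref{sec:total} combines the three.

\subsubsection{Outer-Loop Estimate}

\begin{fact}\label{fact}
Under Assumption~\ref{as:1}, $J$ is single-valued and defined everywhere, $Tx^\star=x^\star$ and $Qx^\star=0$. If Assumption~\ref{as:2} also holds, then
\begin{equation}\label{eq:mono}
\ip{Tx-Tx'}{Qx-Qx'}\ge0\qquad\text{for all }x,x'\in\mathbb R^d,
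\end{equation}
that is, $T$ is firmly nonexpansive. With Assumption~\ref{as:3} instead, \eqref{eq:mono} holds for $x'=x^\star$.
\end{fact}

\begin{lemma}\label{lem:outer}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $(x_k)$ satisfy \eqref{eq:halpern} with arbitrary vectors $e_k$. Then, for all $k\ge0$,
\[
\|x_0-x^\star-(k+1)g_k\|^2\le\|x_0-x^\star\|^2+\sum_{i=0}^{k-1}(i+1)^2\|e_i\|^2.
\]
\end{lemma}

\begin{proof}
Put $y_{-1}=g_{-1}=e_{-1}=0$ and $w_i=x_0-x^\star-(i+1)g_i$ for $i\ge-1$. By \eqref{eq:halpern}, we have $(i+1)(y_i+g_i)=x_0-x^\star+i(y_{i-1}+e_{i-1})$ for $i\ge1$, and this is trivially true for $i=0$. Thus, for $i\ge0$,
\[
w_i=\hat y_i-i\,e_{i-1}\qquad\text{and}\qquad w_{i-1}=w_i+\hat g_i.
\]
Expanding $\|w_i+\hat g_i\|^2$ gives
\[
\|w_{i-1}\|^2-\|w_i\|^2
=2\ip{\hat y_i}{\hat g_i}-2\ip{i\,e_{i-1}}{\hat g_i}+\|\hat g_i\|^2
\ge2\ip{\hat y_i}{\hat g_i}-i^2\|e_{i-1}\|^2.
\]
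Sum over $i=0,\dots,k$. The claim follows because $\sum_{i=0}^k\ip{\hat y_i}{\hat g_i}\ge0$: for $a=y$ and $b=g$, every term on the right of \eqref{eq:welford} is nonnegative, by \eqref{eq:mono} at the pairs $(x_k,x^\star)$ and $(x_i,x_{i-1})$.
\end{proof}

\subsubsection{Inner-Loop Estimate}
FBF converges linearly. As it starts from $x$, its error is automatically proportional to the residual at $x$.

\begin{lemma}[{cf.\ \citealp[Theorem~3.4]{Tse00}}]\label{lem:inner}
Under Assumption~\ref{as:1}, for all $x\in\mathbb R^d$ and $N\ge0$,
\[
\|\textup{\texttt{FBF}}(x,N)-Jx\|\le \exp(-\kappa N/4)\,\|x-Jx\|.
\]
\end{lemma}

\subsubsection{Total Complexity}\label{sec:total}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:inner} and the choice of $N_k$ give $\|e_k\|\le\delta_k\|g_k\|$. By comparison with an integral,
\[
S:=\sum_{k\ge0}\delta_k^2=\frac1{98^2}\sum_{n\ge2}\frac1{n\log^2n}\le\frac1{98^2}\left(\frac1{2\log^22}+\frac1{\log2}\right)<\frac3{98^2}.
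\]
Let $D=\|x_0-x^\star\|$ and $M=\max_{0\le k\le K}(k+1)\|g_k\|$. At an index attaining this maximum, Lemma~\ref{lem:outer} and the reverse triangle inequality give $(M-D)^2\le D^2+SM^2$. Therefore
\begin{equation}\label{eq:rel}
M\le\frac{2D}{1-S}.
\end{equation}
This proves the rate, since $\|g_k\|=\frac{\eta-\rho}{\eta}\|x_k-Jx_k\|$ and $4/(1-S)^2<4.01$. Finally, an FBF step needs $F$ at two points and a single resolvent, so $N_k$ steps need at most $2N_k$ calls.
\end{proof}

\begin{remark}
Inequality \eqref{eq:rel} uses nothing about the tolerances except $S<1$. For example, replacing $98$ by $3$ in Algorithm~\ref{alg:halpern} gives $S<\frac13$, and the theorem then holds with constant $9$.
\end{remark}

\section{Krasnosel'ski\u{\i}--Mann Iteration under Weak MVI}\label{sec:km}
Under Assumption~\ref{as:3}, inequality \eqref{eq:mono} no longer compares consecutive iterates. For this case \citet{AKW24} drop the anchor and iterate
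\begin{equation}\label{eq:km}
x_{k+1}=(1-\alpha)x_k+\alpha\,\texttt{FBF}(x_k,N_k),\qquad N_k=\Big\lceil\frac4\kappa\log\frac1{\delta_k}\Big\rceil,\qquad\delta_k=\frac1{8(k+1)\log^2(k+2)}.
\end{equation}
This is already an inexact proximal point recursion, so no change of variables is called for. The next statement is their Theorem~3.1, with $3$ in place of $11$.

\begin{theorem}\label{th:km}
Under Assumptions~\ref{as:1} and~\ref{as:3}, with $\rho<\eta<\frac1L$, the iterates \eqref{eq:km} obey
\[
\frac1K\sum_{k=0}^{K-1}\frac1{\eta^2}\|x_k-J_{\eta(F+G)}(x_k)\|^2\le\frac{3\|x_0-x^\star\|^2}{(\eta-\rho)^2K},\qquad K\ge1.
\]
Iteration $k$ costs at most $2N_k$ oracle calls.
\end{theorem}

The proof is in Appendix~\ref{app:km}. Once more, the tolerances matter only through $\sum_k\delta_k^2$.

\section{Conclusions}
Once the averaging is undone, the $O(1/k)$ rate of Halpern iteration is the statement that a proximal point sequence ends no farther from a solution than it began. Errors add the sum of their weighted squares to the squared distance. We have not reproved the stochastic results of \citet{AKW24}, although Lemma~\ref{lem:outer} allows arbitrary errors and so holds along every sample path of their stochastic Halpern method. It would be interesting to know whether running means also shorten the analysis of single-loop anchored methods.

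\appendix

\section{Proofs for Section~\ref{sec:halpern}}\label{app:halpern}

\subsection{The Resolvent}
\begin{proof}[Proof of Fact~\ref{fact}]
The inclusion $x\in z+\eta(F+G)(z)$ is equivalent to $z=J_{\eta G}(x-\eta F(z))$. The right side is a contraction in $z$ because $\eta L<1$, so there is exactly one solution $z=Jx$. For $x=x^\star$ that solution is $x^\star$, whence $Qx^\star=0$ and $Tx^\star=x^\star$.

Let $v=(x-Jx)/\eta$, which lies in $(F+G)(Jx)$. Then $Qx=(\eta-\rho)v$ and $Tx=Jx+\rho v$. With $v'$ defined from $x'$ in the same way,
\[
\ip{Tx-Tx'}{Qx-Qx'}=(\eta-\rho)\big(\ip{Jx-Jx'}{v-v'}+\rho\|v-v'\|^2\big),
\]
which is nonnegative by \eqref{eq:cohypo}. If $x'=x^\star$, then $(Jx',v')=(x^\star,0)$ and Assumption~\ref{as:3} suffices.
\end{proof}

\subsection{The Inner Loop}
\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Write $z,p,z^+$ for $z_t,z_{t+1/2},z_{t+1}$, and let $\bar z=Jx$. Since $F$ is $L$-Lipschitz, $\tau B$ is $\frac12$-Lipschitz and $\frac\kappa2$-strongly monotone. The first property gives $\|z-p\|\ge2\|z^+-p\|$. The updates give $z-z^+\in\tau(B+\eta G)(p)$, while $0\in\tau(B+\eta G)(\bar z)$. So the second property and the monotonicity of $G$ give $2\ip{z-z^+}{p-\bar z}\ge\kappa\|p-\bar z\|^2$. Expanding around $p$,
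\begin{align*}
\|z-\bar z\|^2-\|z^+-\bar z\|^2
&=2\ip{z-z^+}{p-\bar z}+\|z-p\|^2-\|z^+-p\|^2\\
&\ge\kappa\big(\|p-\bar z\|^2+3\|z^+-p\|^2\big)\ge\tfrac{3\kappa}4\|z^+-\bar z\|^2,
\end{align*}
where we used $\kappa\le1$ and $(a+b)^2\le\frac43(a^2+3b^2)$. Finally, $1+\frac{3\kappa}4\ge\exp(\kappa/2)$ on $[0,1]$, because this holds at both endpoints and $\exp$ is convex. Each step therefore multiplies the distance to $\bar z$ by at most $\exp(-\kappa/4)$.
\end{proof}

\section{Proof for Section~\ref{sec:km}}\label{app:km}
\begin{proof}[Proof of Theorem~\ref{th:km}]
Define $y_k,g_k$ as in Section~\ref{sec:ideas}, and let $r_k=\|x_k-x^\star\|$. Fact~\ref{fact} gives $\ip{y_k}{g_k}\ge0$, so $\|y_k\|^2+\|g_k\|^2\le r_k^2$. Lemma~\ref{lem:inner} gives $\|x_{k+1}-Tx_k\|\le\delta_k\|g_k\|$. By the Cauchy--Schwarz inequality,
\[
r_{k+1}^2\le\big(\|y_k\|+\delta_k\|g_k\|\big)^2\le(1+2\delta_k^2)\big(\|y_k\|^2+\tfrac12\|g_k\|^2\big)\le(1+2\delta_k^2)\big(r_k^2-\tfrac12\|g_k\|^2\big).
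\]
Let $P_k=\prod_{i<k}(1+2\delta_i^2)$. Dividing by $P_{k+1}$ and summing gives $\sum_{k<K}\|g_k\|^2/(2P_k)\le r_0^2$. Since $\delta_i\le\frac1{3(i+1)}$, we have $P_k\le\exp(\pi^2/27)<\frac32$. Hence $\sum_{k<K}\|g_k\|^2\le3r_0^2$, which is the stated bound. The oracle count is as in Theorem~\ref{th:main}.
\end{proof}

\section{Further Remarks on Related Work}\label{app:related}
The algorithms, the range $\rho<\frac1L$ and the idea that firm nonexpansiveness leaves a spare square to absorb errors are taken from \citet{AKW24}. Their proof refines the potential function argument of \citet{Dia20}. The weighted sum of squared errors in Lemma~\ref{lem:outer} appears, with larger constants, in \citet[Theorem~1]{LTZ24}. \citet{YLH26} extend that summability condition to relaxed and preconditioned resolvents.

The operator inequalities that we use are the customary ones. \citet{Lie21} already compares consecutive iterates with weights $i(i+1)$, compares the last iterate with a solution, and completes a square. Potential function proofs accumulate the same inequalities one step at a time. A recent example is \citet{JY26}, who obtain the constant $2$ for anchored proximal steps on monotone problems. Their inexact scheme measures errors against an extrapolated point and differs from Algorithm~\ref{alg:halpern}. It is also classical that the Halpern iterates of a linear map are the Ces\`aro means of its powers; see \citet{Wit92}. What we add, and have not seen elsewhere, is the observation that Welford's identity carries this linear picture over to nonlinear maps. It produces the weights without reference to the algorithm, and it reduces the inexact analysis to one displayed inequality.

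Short proofs of an $O(1/k)$ rate are also known in normed spaces, for other anchoring weights \citep{SS17,Che26}. Inexact bounds in that setting are linear in the errors \citep[Fact~2]{Lee26}. They do not give $O(1/k)$ for errors of order $k^{-3/2}/\log k$, which is what the tolerances of Algorithm~\ref{alg:halpern} permit.

The remaining devices are standard. Fact~\ref{fact} expresses the monotonicity of a Yosida regularization of $F+G$; see \citet{CP04} and \citet{BMW21}. The proof of Lemma~\ref{lem:inner} is the argument of \citet{Tse00} with explicit constants. Passing to the largest term to resolve a self-referential bound is familiar from inexact proximal gradient methods \citep{SLB11}. Square-summable relative errors for proximal point iterations, as in Appendix~\ref{app:km}, go back at least to \citet{HH01}.

\end{document}
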